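\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\sfP}{\mathsf P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Rk}{\mathfrak R}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\ds}{d_{\downarrow}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\poi}{\operatorname{poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\HC}{{\rm HC}}
\newcommand{\HDC}{{\rm HDC}}
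\newcommand{\PC}{{\rm PC}}
\newcommand{\OC}{{\rm OC}}
\newcommand{\AC}{{\rm AC}}
\newcommand{\where}[1]{\par\hfill{\itshape Proof in #1}}
\title{Outlier-robust estimation of the unseen: minimax rates on the
probability simplex depend on the model of contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of label-invariant features of a discrete distribution
from $n$ observations, a fraction $\eps\le1/4$ of which are outliers. For an
$s$-sparse distribution, with $s\ge n^{1/3+\gamma}$ for a fixed $\gamma>0$, the
minimax risk in total variation up to relabeling is shown to be of order
$1\wedge\{(s/(nL))^{1/2}+\eps\}$. Here $L$ is $\log n$ under Huber's
contamination, $\log(n\wedge\eps^{-1})$ under oblivious contamination, and
$\log(e+n\wedge\frac{s}{n\eps^2})$ under adversarial contamination. Thus one loss
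has three different rates. For the expected number of species in a sample
$\rho\ge3$ times larger the gap is polynomial. On large alphabets and for
$\eps\ge n^{-1/\rho}$, the normalized risk is of order $\eps$ in Huber's model and,
up to a logarithmic factor, $\eps^{2/\rho}$ in the two others. We also find the
rates for the entropy, in the range of alphabet sizes where its bias term is
bounded. Finally, for every label-invariant pseudo-metric and every closed
symmetric parameter set, we characterize the adversarial minimax risk in
deviation, and the optimal confidence regions, by one explicit distance, up to a
factor $2$ in the loss and a change of order $n^{-1/3}$ in $\eps$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ take values in $\{1,\dots,k\}$. Apart from a fraction $\eps$ of
outliers, they are drawn from an unknown element $\bt$ of the probability simplex
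$\Delta^{k-1}$. We write $\Delta_s^{k-1}$ for the set of vectors of
$\Delta^{k-1}$ with at most $s$ non-zero entries. \citet{BD} found the minimax
rates of estimation of $\bt\in\Delta_s^{k-1}$ in the total-variation, Hellinger
and $\mathbb L^2$ distances. They observed that the sample mean attains all of
them, and that each rate is the same in five models of contamination, from
Huber's to the adversarial one.

For those three losses, the sample mean is already rate-optimal in the absence
of outliers. This is no longer so for many quantities that do not depend on the
labels of the symbols, such as the entropy, the number of species that a larger
sample would reveal, or the decreasing rearrangement $\bt^\downarrow$ of $\bt$.
There the best estimators do as well with $n$ observations as the sample mean does
with $n\log n$. This gain, known as ``estimating the unseen'', comes from
inverting the Poisson fluctuations of the counts. Independent and identically
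distributed outliers leave these fluctuations intact, but other outliers need not.
A passage pasted several times into a text, or a batch of duplicated records in a
survey of species, produces counts that are not Poisson. We address three
questions.
\begin{description}
\item[Q1.] How much of the gain over the sample mean survives contamination?
\item[Q2.] Does the answer depend on the model of contamination?
\item[Q3.] What determines the risk for a general label-invariant loss, and what
are the best confidence regions?
\end{description}

Consider first the total-variation distance up to relabeling,
\[
\ds(\bt,\bt')=\tfrac12\|\bt^\downarrow-\bt'^\downarrow\|_1 .
\]
Let $\Rk_\downarrow^{\HC}$, $\Rk_\downarrow^{\OC}$ and $\Rk_\downarrow^{\AC}$ be
the minimax risks over $\Delta_s^{k-1}$ under Huber's, oblivious and adversarial
contamination. For large $n$, $\eps\le1/4$ and $s\ge n^{1/3+\gamma}$, we prove that
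\begin{align*}
\Rk_\downarrow^{\HC}&\asymp1\wedge\Big\{\Big(\frac{s}{n\log n}\Big)^{1/2}+\eps\Big\},\\
\Rk_\downarrow^{\OC}&\asymp1\wedge\Big\{\Big(\frac{s}{n\log(n\wedge\eps^{-1})}\Big)^{1/2}+\eps\Big\},\\
\Rk_\downarrow^{\AC}&\asymp1\wedge\Big\{\Big(\frac{s}{n\log\big(e+n\wedge\frac{s}{n\eps^2}\big)}\Big)^{1/2}+\eps\Big\},
\end{align*}
with constants depending only on $\gamma>0$. The three rates can be of three
different orders at once. In the last two models, the risk is not the sum of the
outlier-free risk and a term depending on $\eps$ alone: the outliers reduce the
effective sample size.

The gap can be much larger than a logarithm. For the number of species in a sample
of size $\rho n$, with $\rho\ge3$, $k\ge\rho n$ and $\eps\ge n^{-1/\rho}$, the
normalized risk is of order $\eps$ in Huber's model. It is $\eps^{2/\rho}$, up to a
logarithmic factor, in the oblivious and adversarial models. For the entropy, there
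are regimes in which consistent estimation is possible in Huber's model and
impossible in the oblivious one.

We answer Q3 in the adversarial model. The role of the sample mean is taken over by
the empirical law $\hat\pi$ of the number of earlier occurrences of an observation.
For every label-invariant pseudo-metric, the minimax risk is the modulus of
continuity with respect to the total-variation distance between the population
versions of $\hat\pi$, up to a change of order $n^{-1/3}$ in $\eps$. The ball around
$\hat\pi$ is an optimal confidence region, and it does not require knowing $s$.

Section~\ref{sec:models} recalls the models of contamination and
Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:main} states the
results for $\ds$ and for general losses. Section~\ref{sec:ex} treats the number
of species and the entropy, and Section~\ref{sec:concl} concludes. All proofs are
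in the appendix.

\section{Models of contamination}\label{sec:models}

We follow the classification of \citet{BD}. Throughout, $\eps\in[0,1/4]$.

\subsection{Huber's contamination and its deterministic version}
In the model HC, the observations are iid with law $(1-\eps)\bt+\eps\bq$, for an
arbitrary $\bq\in\Delta^{k-1}$. In the model HDC, they are independent and there is
a fixed set $O$ of at most $\eps n$ indices such that $X_i\sim\bq$ for $i\in O$ and
$X_i\sim\bt$ for $i\notin O$.

\subsection{Oblivious and parameter contamination}
In the model OC, the outliers $(X_i)_{i\in O}$, with $|O|\le\eps n$, have an
arbitrary joint law. They are independent of the inliers, which are iid with law
$\bt$. The model PC is the special case of independent outliers
$X_i\sim\bt_i\in\Delta^{k-1}$. Every law in OC is a mixture of laws with
deterministic outliers, and these belong to PC. Hence every estimator has the same
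worst-case risk in the two models.

\subsection{Adversarial contamination}
In the model AC, an adversary inspects an iid sample from $\bt$ and replaces at
most $\eps n$ observations by values of its choice, possibly at random. We have
$\HDC\subset\PC\subset\OC\subset\AC$.

\subsection{Risks and notation}
For a model $\square$, the worst-case risk of an estimator is the supremum of its
expected loss over the parameter set and over all contaminations allowed by
$\square$. The minimax risk $\Rk^\square$ is its infimum over all estimators. For a
real functional, the loss is the absolute error. A pseudo-metric $d$ is
\emph{label-invariant} if $d(\bt,\bt')=0$ whenever $\bt^\downarrow=\bt'^\downarrow$.

We write $\NN=\{0,1,\dots\}$ and $1/0=\infty$. The constants in $\lesssim$ and
$\asymp$ are universal, except that they may depend on $\gamma$ when the condition
$s\ge n^{1/3+\gamma}$ is in force. The integer $n_0$ is a large universal constant.

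\citet{BD} allow the observations to be arbitrary points of the simplex, the inliers
having mean $\bt$. Drawing one symbol at random from each such point reduces that
setting to ours, so our upper bounds extend to it.

\section{Prior work}\label{sec:prior}

The model HC goes back to \citet{Huber}. \citet{CGR} showed that its minimax risk is
at least of the order of the outlier-free risk plus the modulus of continuity of the
loss with respect to total variation. \citet{BD} showed that this bound is attained
on the simplex for their three distances, even in the model AC. Moduli of continuity
and minimum-distance estimators are classical in robustness \citep{DL}.

Several later papers compare models of contamination. \citet{BLMT} and \citet{BV}
proved that adaptive and oblivious adversaries are equivalent up to a polynomial
change of the sample size. \citet{VPJ} obtained much tighter comparisons for two
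simple hypotheses. Separations are known for Gaussian mean testing \citep{CHLLN},
for the support size of a uniform law under deletions \citep{BV}, and for the
learnability of specially constructed classes \citep{LBK}. \citet{ASZ} solved
identity testing for discrete laws in the model AC. Their lower bounds use couplings
in Hamming distance, as do ours in that model. None of these papers gives the rates
studied here.

Without outliers, extrapolating the number of species goes back to \citet{GT} and
\citet{ET}. The logarithmic gain was discovered by \citet{VV}. The minimax rate for
the entropy is due to \citet{JVHW} and \citet{WY}. For species, \citet{OSW}
established the horizon $n\log n$, and \citet{PW} the rate $n^{-1/\rho}$ up to
logarithmic factors. \citet{HJW} proved that the rate for $\ds$ is
$(s/(n\log n))^{1/2}$ when $n^{1/3+\gamma}\le s\lesssim n\log n$, and that it changes
form near $s=n^{1/3}$. Our rates in the model HC are those that these results and
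\citet{CGR} lead one to expect. We include them for comparison. The contribution of
this paper concerns the models OC and AC.

The closest upper bounds come from estimators that are insensitive to a change of
one observation. Those of \citet{HS} for $\ds$, and of \citet{AKSZ} for the entropy
and for species, imply that the logarithmic gain survives when $\eps$ is polynomially
smaller than the target accuracy. The computation of \citet{AKSZ}, made for
differential privacy, also implies that extrapolation is possible when
$\rho=o(\log(n\wedge\eps^{-1}))$. To our knowledge, it was not known that any
part of the gain must be lost in these estimation problems, nor that the loss
differs between OC and AC.

We borrow several tools. Fourier approximation and pairs of priors with matching
moments appear in \citet{LNS}. Lemma~\ref{lem:approx} is a version, with a free
resolution parameter, of the Poisson approximation of Lipschitz functions in
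\citet{HS}. The use of the three-lines principle for generating functions comes from
\citet{PSW} and \citet{PW}. Our oblivious adversary applies the two-point construction
of \citet{CGR} to the counts of the symbols, instead of the observations.

\section{Minimax rates up to relabeling and confidence regions}\label{sec:main}

\subsection{The law of repetitions}

Let $N_j=\#\{i:X_i=j\}$. For $t\in\NN$, set
\[
\hat\pi(t)=\frac1n\,\#\{j:N_j>t\},\qquad
\pi_{\bt}(t)=\frac1n\sum_{j=1}^k\Pb\big(\Poi(n\theta_j)>t\big).
\]
Both are probability distributions on $\NN$. The number $\hat\pi(t)$ is the fraction
of observations preceded by exactly $t$ identical ones. Define
\[
D(\bt,\bt')=\dTV(\pi_{\bt},\pi_{\bt'}).
\]
The first proposition says that $\pi_{\bt}$ can be estimated robustly, at a rate that
does not depend on the size of the alphabet.

\begin{proposition}\label{prop:fluct}
There is a universal constant $C_0$ with the following property. Let
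$\eta_{n,\delta}=C_0n^{-1/3}+(\log(1/\delta)/(2n))^{1/2}$. In the model $\AC$, we have
$\E\,\dTV(\hat\pi,\pi_{\bt})\le\eps+C_0n^{-1/3}$ and, with probability at least
$1-\delta$,
\[
\dTV(\hat\pi,\pi_{\bt})\le\eps+\eta_{n,\delta}-1/n .
\]
\where{Appendix~\ref{app:prop}}
\end{proposition}

The second one measures the cost of going back from $\pi_{\bt}$ to $\bt^\downarrow$.
Its first term involves only one of the two vectors, which will give adaptation to $s$.

\begin{proposition}\label{prop:inv}
For all $\bt,\bt'\in\Delta^{k-1}$ and all $T\ge1$,
\[
D(\bt,\bt')\le\ds(\bt,\bt')\lesssim
\sum_{j=1}^k\Big(\theta_j\wedge\frac{\sqrt{\theta_j/n}}{T}\Big)+e^{T^2}D(\bt,\bt').
\]
\where{Appendix~\ref{app:prop}}
\end{proposition}

\subsection{Upper bounds: worst-case risk of minimum-distance estimators}

Our first estimator has no tuning parameter:
\begin{equation}\label{eq:est1}
\hat\bt\in\arg\min_{\bt'\in\Delta^{k-1}}\dTV(\hat\pi,\pi_{\bt'}).
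\end{equation}
An oblivious adversary does not see the counts, and so more statistics can be trusted
against it. For $g:\NN\to\RR$, put $\sfP g(\lambda)=\E\,g(\Poi(\lambda))$. For $K\ge1$,
let
\[
\mathcal G_K=\big\{g:\ |g(t)|\le t\ \text{ for all }t,\quad\Lip(\sfP g)\le1,\quad
\Lip(g)\le K\big\},
\]
where $\Lip$ is the Lipschitz constant. The second estimator is
\begin{equation}\label{eq:est2}
\check\bt\in\arg\min_{\bt'\in\Delta_s^{k-1}}\ \sup_{g\in\mathcal G_K}\frac1{2n}
\Big|\sum_{j=1}^k\big\{g(N_j)-\sfP g(n\theta'_j)\big\}\Big|,\qquad K=1+\eps n^{1/3}.
\end{equation}
For $K=1$, the criteria in \eqref{eq:est1} and \eqref{eq:est2} coincide. Set
\begin{gather*}
L^{\HC}=L^{\HDC}=\log(e+n),\qquad L^{\PC}=L^{\OC}=\log\Big(e+n\wedge\frac1\eps\Big),\\
L^{\AC}=\log\Big(e+n\wedge\frac{s}{n\eps^2}\Big),\qquad
\varphi^\square=1\wedge\Big\{\Big(\frac{s}{nL^\square}\Big)^{1/2}+\eps\Big\}.
\end{gather*}

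\begin{theorem}\label{thm:up}
Let $\gamma>0$, $n^{1/3+\gamma}\le s\le k$ and $\eps\in[0,1/4]$. For the loss $\ds$, the
worst-case risk over $\Delta_s^{k-1}$ is at most $C_\gamma\,\varphi^\square$
\begin{itemize}
\item for the estimator $\hat\bt$, if $\square\in\{\HC,\HDC,\AC\}$;
\item for the estimator $\check\bt$, if $\square\in\{\PC,\OC\}$.
\end{itemize}
\where{Appendix~\ref{app:up}}
\end{theorem}

Note that $\hat\bt$ uses neither $s$ nor $\eps$, and need not be told whether the
outliers are iid or adversarial. The estimator $\check\bt$ uses both $s$ and $\eps$.

\subsection{Lower bounds on the minimax risk}

\begin{theorem}\label{thm:low}
There is a universal $c>0$ such that, for $n\ge n_0$, $n^{1/3}\le s\le k$,
$\eps\in[0,1/4]$ and each of the five models $\square$, the minimax risk over
$\Delta_s^{k-1}$ for the loss $\ds$ satisfies
$\Rk^\square_\downarrow\ge c\,\varphi^\square$.
\where{Appendix~\ref{app:low}}
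\end{theorem}

To compare the rates, let $v=(s/n)^{1/2}$ and $\eps=v/\sqrt{\log n}$. This is the
largest order of contamination that does not affect the rate in Huber's model.
Theorems~\ref{thm:up} and~\ref{thm:low} give the following orders for
$\Rk_\downarrow^\square/v$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & Huber & oblivious & adversarial\\\hline
$s\asymp n$ & $(\log n)^{-1/2}$ & $(\log\log n)^{-1/2}$ & $(\log\log n)^{-1/2}$\\
$s\asymp ne^{-\sqrt{\log n}}$ & $(\log n)^{-1/2}$ & $(\log n)^{-1/4}$ & $(\log\log n)^{-1/2}$\\
$s\asymp n^{1/2}$ & $(\log n)^{-1/2}$ & $(\log n)^{-1/2}$ & $(\log\log n)^{-1/2}$
\end{tabular}
\end{center}
Here is the reason for the difference when $s\le n$. A typical count has mean $n/s$
and standard deviation $1/v$. If the law of the counts is known up to an error $u$
in total variation, their means can be resolved at $(\log(1/u))^{-1/2}$ standard
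deviations. Huber's outliers only move the means, and $u$ remains polynomially small
in $n$. An oblivious adversary can forge a count from nothing, which costs $n/s$
outliers, so that $u\approx\eps$. An adversary who sees the data only has to move an
existing count by about one standard deviation, so that $u\approx\eps/v$.

\subsection{General losses and confidence regions}

Let $\Theta\subset\Delta^{k-1}$ be closed and invariant under permutations of the
coordinates. Let $d$ be a label-invariant pseudo-metric on $\Theta$. Define
\[
w_d(u)=\sup\{d(\bt,\bt'):\ \bt,\bt'\in\Theta,\ D(\bt,\bt')\le u\},
\]
with $w_d(u)=0$ for $u<0$. Let $\hat\bt_\Theta$ minimize $\dTV(\hat\pi,\pi_{\bt'})$ over
$\bt'\in\Theta$, and let
\[
\hat{\mathcal C}=\{\bt'\in\Theta:\ \dTV(\hat\pi,\pi_{\bt'})\le\eps+\eta_{n,\delta}\}.
\]
Call a confidence region label-invariant if it is a permutation-invariant set that does
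not change when the symbols in the sample are relabeled.

\begin{theorem}\label{thm:conf}
Let $\delta\in(0,1/3)$ and $\eta=\eta_{n,\delta}$. The following holds in the model $\AC$.
\begin{enumerate}
\item[(a)] For every $\bt\in\Theta$, with probability at least $1-\delta$, we have
$\bt\in\hat{\mathcal C}$ and $d(\hat\bt_\Theta,\bt)\le w_d(2\eps+2\eta)$. The diameter of
$\hat{\mathcal C}$ is at most $w_d(2\eps+2\eta)$.
\item[(b)] For every estimator $\bar\bt$ and every $z<\frac12w_d(2\eps-2\eta)$, there are
$\bt\in\Theta$ and an adversary such that $\Pb(d(\bar\bt,\bt)>z)\ge\frac12-\delta$.
\item[(c)] Suppose that the sample is drawn from $\bt\in\Theta$ and happens to contain no
outlier. Then $\hat{\mathcal C}\subset\{\bt':D(\bt,\bt')\le\eps+2\eta\}$ with probability
at least $1-\delta$. Conversely, every label-invariant region with coverage $1-\delta$ in
the model $\AC$ contains any given $\bt'\in\Theta$ with $D(\bt,\bt')\le\eps-2\eta$, with
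probability at least $1-3\delta$.
\item[(d)] Let $\Theta=\Delta^{k-1}$ and $\log(1/\delta)\le n^{1/3}$. If
$\bt\in\Delta_s^{k-1}$ and $s\ge n^{1/3+\gamma}$, the $\ds$-diameter of
$\hat{\mathcal C}$ is at most $C_\gamma\varphi^{\AC}$ with probability at least $1-\delta$.
\end{enumerate}
\where{Appendix~\ref{app:conf}}
\end{theorem}

For $\eps\gg n^{-1/3}$, parts (a) and (b) reduce every label-invariant problem to the
computation of a deterministic modulus, and one estimator serves all the losses. This
modulus is taken with respect to $D$. The modulus of \citet{CGR} is taken with respect
to $\dTV$, and can be much smaller.

Parts (c) and (d) bear on a question of \citet{BD}, who asked about confidence regions
for unknown $s$ and $\eps$. For the loss $\ds$, the region $\hat{\mathcal C}$ is valid on
the whole simplex and shrinks at the minimax rate for the unknown $s\ge n^{1/3+\gamma}$.
In contrast, by (c), a label-invariant region that is valid at the level $\eps$ pays for
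that level even on clean data.

\section{Illustration on two classical functionals}\label{sec:ex}

\subsection{The number of species}

Define
\begin{equation}\label{eq:Psi}
\Psi_{\bt}(u)=\frac1{nu}\sum_{j=1}^k\big(1-e^{-un\theta_j}\big).
\end{equation}
For $m=\rho n$, the number $m\Psi_{\bt}(\rho)$ is the expected number of distinct symbols
in a clean sample of size $\Poi(m)$. Let $\Rk^\square_\rho$ be the minimax risk for
estimating $\Psi_{\bt}(\rho)\in[0,1]$ over $\Delta^{k-1}$.

\begin{theorem}\label{thm:species}
Let $n\ge n_0$, $\rho\ge3$, $k\ge\rho n$ and $n^{-1/2}\le\eps\le1/4$. With universal
constants,
\begin{align*}
\eps&\lesssim\Rk_\rho^\square\lesssim\eps+n^{-1/\rho},&&\square\in\{\HC,\HDC\},\\
\frac{\eps^{2/\rho}}{\{1+\rho^{-1}\log(1/\eps)\}^{3/2}}&\lesssim\Rk_\rho^\square
\lesssim\eps^{2/\rho},&&\square\in\{\PC,\OC,\AC\}.
\end{align*}
\where{Appendices~\ref{app:up} and~\ref{app:low}}
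\end{theorem}

For fixed $\rho$, the accuracy $n^{-1/\rho}$ therefore withstands $n^{1-1/\rho}$ iid
outliers, but only $n^{1/2+o(1)}$ oblivious ones. If $\eps\to0$ within the range of the
theorem, consistent extrapolation is possible in Huber's model whenever $m=o(n\log n)$.
In the oblivious and adversarial models, it is possible if and only if
$m=o(n\log(1/\eps))$.

\subsection{The entropy}

Let $\Rk^\square_{\rm ent}$ be the minimax risk for estimating
$H(\bt)=\sum_j\theta_j\log(1/\theta_j)$ over $\Delta^{k-1}$.

\begin{theorem}\label{thm:ent}
Let $n\ge n_0$, $k\ge2$ and $\eps\in[0,1/4]$. Put $L=\log(e+k)$ if
$\square\in\{\HC,\HDC\}$, and $L=\log(e+k\wedge\frac{k}{n\eps})$ if
$\square\in\{\PC,\OC,\AC\}$. If $k\le nL$, then
\[
\Rk^\square_{\rm ent}\asymp\frac{k}{nL}+\frac{\log k}{\sqrt n}+\eps\log\frac k\eps .
\]
\where{Appendices~\ref{app:up} and~\ref{app:low}}
\end{theorem}

Take for instance $k=\lfloor n\log\log n\rfloor$ and $\eps=(\log n)^{-2}$. The risk is of
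order $\log\log n/\log n$ in Huber's model. It does not tend to zero in the oblivious
model.

\section{Summary and conclusion}\label{sec:concl}

For label-invariant estimation on the simplex, the nature of the outliers affects the
minimax rate. Huber's contamination preserves the effective sample size $n\log n$.
Oblivious and adversarial contamination can reduce it, and for the loss $\ds$ they do so
by different amounts. In the adversarial model, the distance $D$ governs all
label-invariant losses and the confidence regions, once $\eps\gg n^{-1/3}$.

Some points are left open. We have no analogue of Theorem~\ref{thm:conf} for the
oblivious model. The bounds of Theorem~\ref{thm:species} differ by a logarithmic factor,
and Theorem~\ref{thm:up} does not cover $s\le n^{1/3+o(1)}$. The estimators used for
Theorems~\ref{thm:species} and~\ref{thm:ent} are explicit, but we have not studied the
cost of computing \eqref{eq:est1} and \eqref{eq:est2}.

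\appendix

\section{Proofs of propositions}\label{app:prop}

We use two published facts. First, the counts of independent categorical variables, not
necessarily identically distributed, are negatively associated \citep{DR}. In particular,
increasing functions of two different counts have non-positive covariance. Second,
$\dTV(\Bin(n,p),\Poi(np))\le p$ \citep{BH}. Conditioning on their sum, it follows that the
counts $B_j$ of $n$ iid draws from $\bt$ satisfy
\begin{equation}\label{eq:BH}
\dTV\Big(\mathrm{Law}\big((B_j)_{j\in J}\big),\bigotimes_{j\in J}\Poi(n\theta_j)\Big)
\le\sum_{j\in J}\theta_j\qquad\text{for all }J\subset\{1,\dots,k\}.
\end{equation}
Let $W_1$ be the Wasserstein distance on $\NN$, which is the $\ell_1$ distance between
distribution functions. Since $\Poi(n\theta_j)$ is the count of $j$ among $\Poi(n)$ draws,
\begin{equation}\label{eq:W1}
W_1\big(\Bin(n,\theta_j),\Poi(n\theta_j)\big)\le\theta_j\,\E|\Poi(n)-n|\le\theta_j\sqrt n .
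\end{equation}
For a Lipschitz $g$ with $g(0)=0$, let $\nabla g(t)=g(t+1)-g(t)$. Then
$(\sfP g)'=\sfP\nabla g$ and
\begin{equation}\label{eq:abel}
\sum_jg(N_j)=n\sum_t\nabla g(t)\hat\pi(t),\qquad
\sum_j\sfP g(n\theta_j)=n\sum_t\nabla g(t)\pi_{\bt}(t).
\end{equation}
Finally, with $U(x)=\#\{j:n\theta_j>x\}$ and $V(x)=\#\{j:n\theta'_j>x\}$,
\begin{equation}\label{eq:dual}
2n\,\ds(\bt,\bt')=\int_0^\infty|U-V|=\sup_f\sum_j\{f(n\theta_j)-f(n\theta_j')\},
\end{equation}
where $f$ ranges over the $1$-Lipschitz functions on $\RR_+$ with $f(0)=0$.

\begin{lemma}\label{lem:fluct}
Suppose that the $n$ observations are independent, that $n_1$ of them have law $\bt$, that
$n_2$ have law $\bq$, and that the others are deterministic with counts $c_j$. Let
$\lambda_j=n_1\theta_j+n_2q_j$. Then
\[
\E\sum_{t\ge0}\Big|n\hat\pi(t)-\sum_j\Pb\big(\Poi(\lambda_j)+c_j>t\big)\Big|\lesssim n^{2/3}.
\]
\end{lemma}

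\begin{proof}
By \eqref{eq:W1}, replacing the Poisson probabilities by $p_{jt}=\Pb(N_j>t)$ costs at most
$2\sqrt n$. Let $\mu_j=\E N_j$, $M=n^{2/3}$ and $J=\{j:\mu_j>M\}$, so that $|J|\le n^{1/3}$.
Let $N'_j$ be an independent copy of $N_j$. We have
\[
\E\sum_t|\mathbf 1(N_j>t)-p_{jt}|=\E|N_j-N_j'|\le\sqrt{2\mu_j},
\]
so the symbols in $J$ contribute at most $(2n|J|)^{1/2}\lesssim n^{2/3}$.

By negative association, the variance of $\sum_{j\notin J}\mathbf 1(N_j>t)$ is at most
$V_t=\sum_{j\notin J}p_{jt}(1-p_{jt})$. Put $w_t=\sqrt{t+1}\,(1+t/M)$, so that
$\sum_t1/w_t\lesssim\sqrt M$. Note that $p_{jt}(1-p_{jt})=\Pb(N_j'\le t<N_j)$ and
$\E N_j^3\lesssim\mu_j+\mu_j^3$. Hence, for $j\notin J$,
\[
\sum_tw_tp_{jt}(1-p_{jt})\le\E\Big[|N_j-N_j'|\sqrt{N_j}\Big(1+\frac{N_j}M\Big)\Big]
\lesssim\sqrt{\mu_j}\Big(\mu_j+\frac{\E N_j^3}{M^2}\Big)^{1/2}\lesssim\mu_j .
\]
Thus $\sum_tw_tV_t\lesssim n$. The Cauchy--Schwarz inequality gives
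$\sum_t\sqrt{V_t}\lesssim(n\sqrt M)^{1/2}=n^{2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
Changing one observation moves $\hat\pi$ by at most $1/n$ in total variation. So the
adversary moves it by at most $\eps$. For the clean sample, apply Lemma~\ref{lem:fluct} and
the bounded differences inequality, and enlarge $C_0$ to absorb $1/n$.
\end{proof}

We now fix a kernel $\kappa$ for the rest of the paper. Write
$\hat\kappa(\omega)=\int\kappa(x)e^{i\omega x}dx$. Take a smooth even function that is
positive on $(-\frac12,\frac12)$ and zero elsewhere. Let $\hat\kappa$ be its convolution with
itself, normalized by $\hat\kappa(0)=1$. Then $\hat\kappa\ge0$ is supported by $[-1,1]$, and
$\kappa$ is an even probability density in the Schwartz class with $\kappa(0)>0$. It extends
to an entire function, and integration by parts gives
\begin{equation}\label{eq:PW}
|\kappa(x+iy)|\lesssim e^{|y|}(1+|x|)^{-6}.
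\end{equation}
We put $\kappa_T(x)=T\kappa(Tx)$.

\begin{lemma}\label{lem:approx}
Let $T\ge1$ and $\beta(\lambda)=\lambda\wedge(\sqrt\lambda/T)$.
\begin{enumerate}
\item[(i)] There is $g_*$ with $g_*(0)=0$, $\Lip(g_*)\lesssim e^{T^2}$ and
$\sfP g_*\asymp\beta$.
\item[(ii)] For every $1$-Lipschitz $f$ on $\RR_+$ with $f(0)=0$, there is $g$ with $g(0)=0$,
\[
|\sfP g-f|\lesssim\beta,\qquad\Lip(g)\lesssim e^{T^2},\qquad\Lip(\sfP g)\lesssim1 .
\]
\item[(iii)] If moreover $f=0$ on $[0,\tau]$ for some $\tau\ge1$, this $g$ satisfies
$|g(t)|\lesssim(1+e^{T^2}\tau^{-1/4})\,t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\psi$ by $\hat\psi(\omega)=\hat\kappa(\omega/T)e^{\omega^2/2}$. Its convolution with
the standard Gaussian density is $\kappa_T$. By the Cauchy--Schwarz inequality and
Plancherel's identity,
\begin{equation}\label{eq:psi}
\int(1+|x|^3)|\psi(x)|\,dx\lesssim\|\hat\psi\|_2+\|\hat\psi^{(4)}\|_2\lesssim e^{T^2}.
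\end{equation}
Let $F$ be even and locally Lipschitz, with $|F'(y)|\le1+|y|$. Set $G=F*\psi$ and
\[
g_F(t)=\E\,G(\chi_{2t+1})-\E\,G(\chi_1),
\]
where $\chi_d^2$ is a chi-square variable with $d$ degrees of freedom. Recall the Poisson
representation of the non-central chi-square law: if $N\sim\Poi(a^2/2)$, then
$\chi^2_{2N+1}$ has the law of $(a+Z)^2$, with $Z$ standard Gaussian. Since $G$ is even,
\begin{equation}\label{eq:inter}
\sfP g_F(a^2/2)=(F*\kappa_T)(a)-(F*\kappa_T)(0).
\end{equation}
By \eqref{eq:psi}, $|G'(y)|\lesssim e^{T^2}(1+|y|)$. Writing
$\chi_{2t+3}^2=\chi_{2t+1}^2+\chi_2^2$, we get
\[
|\nabla g_F(t)|\lesssim e^{T^2}\,\E[\chi_2+\chi_2^2/2]\lesssim e^{T^2}.
\]

(i) Take $F(y)=|y|/T$. The right-hand side of \eqref{eq:inter} equals $T^{-2}Q(Ta)$, where
$Q(0)=Q'(0)=0$ and $Q''=2\kappa$. Since $Q(x)\asymp x^2\wedge|x|$, the claim follows.

(ii) Take $F(y)=f(y^2/2)$, so that $|F'(y)|\le|y|$. Let $g=g_F$ and $F_T=F*\kappa_T$. We have
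\[
|F_T'(a)|\lesssim|a|+1/T,\qquad|F_T''(a)|=|(F'*\kappa_T')(a)|\lesssim T|a|+1,\qquad F_T'(0)=0 .
\]
Hence $|F_T'(a)|\lesssim|a|$ for all $a$. By \eqref{eq:inter}, this means
$\Lip(\sfP g)\lesssim1$, and therefore $|\sfP g(\lambda)-f(\lambda)|\lesssim\lambda$. Moreover,
\[
|F_T(a)-F(a)|\le\int(|a||x|+x^2)\kappa_T(x)\,dx\lesssim|a|/T+1/T^2 .
\]
Used at $a=\sqrt{2\lambda}$ and at $a=0$, this gives
$|\sfP g(\lambda)-f(\lambda)|\lesssim\sqrt\lambda/T$ for $\lambda\ge T^{-2}$.

(iii) By (ii), $|g(t)-f(t)|\le|g(t)-\sfP g(t)|+|\sfP g(t)-f(t)|\lesssim e^{T^2}\sqrt t$. This
settles the case $t>\tau$. For $1\le t\le\tau$, it gives $|g(t)|\lesssim e^{T^2}\sqrt t$. In
addition $|F(y)|\le|y|^3/\sqrt\tau$, so \eqref{eq:psi} gives
$|g(t)|\lesssim e^{T^2}t^{3/2}/\sqrt\tau$. Take the geometric mean of the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
The first inequality follows from \eqref{eq:abel}, \eqref{eq:dual} and
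$\Lip(\sfP g)\le\Lip(g)$. For the second, \eqref{eq:dual}, Lemma~\ref{lem:approx}(ii) and
\eqref{eq:abel} give
\[
n\,\ds(\bt,\bt')\lesssim\sum_j\beta(n\theta_j)+\sum_j\beta(n\theta_j')+ne^{T^2}D(\bt,\bt').
\]
By Lemma~\ref{lem:approx}(i) and \eqref{eq:abel},
\[
\sum_j\beta(n\theta_j')\lesssim\sum_j\sfP g_*(n\theta_j')
\lesssim\sum_j\beta(n\theta_j)+ne^{T^2}D(\bt,\bt').\qedhere
\]
\end{proof}

\section{Upper bounds on the minimax risks}\label{app:up}

In the models HC and HDC, we denote by $\tilde\bt$ the average of the laws of the
observations. It satisfies $\dTV(\tilde\bt,\bt)\le\eps$.

\subsection{Total variation up to relabeling}

The next lemma explains why the class $\mathcal G_K$ resists oblivious outliers, whatever the
value of $K$.

\begin{lemma}\label{lem:shift}
If $|g(t)|\le t$ for all $t$ and $\Lip(\sfP g)\le1$, then
$|\E\,g(\Poi(\lambda)+c)-\sfP g(\lambda)|\le5c$ for all $\lambda\ge0$ and $c\in\NN$.
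\end{lemma}

\begin{proof}
If $c\ge\lambda$, the left-hand side is at most $2\lambda+c\le3c$. Let $c<\lambda$. For $x>0$,
the likelihood ratio of $\Poi(x)+1$ with respect to $\Poi(x+1)$ at $t$ is
$e\,t\,x^{t-1}(x+1)^{-t}$. With $u=1/(x+1)$, the corresponding chi-square divergence is
therefore
\[
e^u(1-u+u^2)-1\le(1+u+u^2)(1-u+u^2)-1\le2u^2 .
\]
By the Cauchy--Schwarz inequality, for integers $0\le i\le x$,
\[
|\E\,g(\Poi(x)+1+i)-\E\,g(\Poi(x+1)+i)|\le\sqrt2\,u\,\big\{\E(\Poi(x+1)+i)^2\big\}^{1/2}\le4 .
\]
We pass from $\Poi(\lambda)+c$ to $\Poi(\lambda+c)$ in $c$ such steps. Finally,
$|\sfP g(\lambda+c)-\sfP g(\lambda)|\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The loss is at most $1$. Let $v=(s/n)^{1/2}$, so that $n^{-1/3}\le vn^{-\gamma/2}$. For $u>0$,
the choice $T^2=1\vee\frac12\log(v/u)$ gives
\begin{equation}\label{eq:opt}
\frac vT+e^{T^2}u\lesssim\frac{v}{\sqrt{\log(e+v/u)}}+u .
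\end{equation}
For $u=\eps+n^{-1/3}$, we have $v/u\ge\frac12\{(v/\eps)\wedge n^{\gamma/2}\}$. The right-hand
side of \eqref{eq:opt} is then $\lesssim v/\sqrt{L^{\AC}}+\eps$.

\emph{Model} AC. By the definition of $\hat\bt$ and Proposition~\ref{prop:fluct},
\[
\E D(\bt,\hat\bt)\le2\,\E\,\dTV(\hat\pi,\pi_{\bt})\lesssim\eps+n^{-1/3}.
\]
The sum in Proposition~\ref{prop:inv} is at most $v/T$, and \eqref{eq:opt} concludes.

\emph{Models} HC \emph{and} HDC. Lemma~\ref{lem:fluct} gives
$\E D(\tilde\bt,\hat\bt)\lesssim n^{-1/3}$. For $\tilde\bt$, the sum in
Proposition~\ref{prop:inv} is at most $v/T+\eps$. Use \eqref{eq:opt} with $u=n^{-1/3}$, and
$\ds(\bt,\tilde\bt)\le\eps$.

\emph{Models} PC \emph{and} OC. We may assume that the outliers are deterministic, with counts
$c_j$ summing to $o\le\eps n$. By Lemma~\ref{lem:shift}, every $g\in\mathcal G_K$ satisfies
\[
\sum_j\big|\E\,g\big(\Poi((n-o)\theta_j)+c_j\big)-\sfP g(n\theta_j)\big|\le6o .
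\]
With Lemma~\ref{lem:fluct} and summation by parts, this shows that the criterion in
\eqref{eq:est2} has expectation $\lesssim\eps+Kn^{-1/3}$ at $\bt$. Note that
$Kn^{-1/3}=\eps+n^{-1/3}$. Consequently,
\[
D_K:=\sup_{g\in\mathcal G_K}\frac1{2n}\Big|\sum_j\{\sfP g(n\theta_j)-\sfP g(n\check\theta_j)\}\Big|
\quad\text{satisfies}\quad\E D_K\lesssim Kn^{-1/3}.
\]
Since $D(\bt,\check\bt)\le D_K$, the argument used for AC gives
\begin{equation}\label{eq:oc1}
\E\,\ds(\bt,\check\bt)\lesssim v/\sqrt{L^{\AC}}+\eps .
\end{equation}
This suffices if $v\ge1$, because then $L^{\AC}\ge L^{\OC}$.

Let $v<1$. Put $\tau=1/v$ and $T^2=1+\frac14\log(\tau\wedge n^\gamma)$, so that
$T^2\gtrsim\log(e+v^{-2})$. Split a function $f$ of \eqref{eq:dual} as $f=f_1+f_2$, where
$f_1(\lambda)=f(\lambda\wedge\tau)$. The restriction of $f_1$ to $\NN$ belongs to
$\mathcal G_K$, and
\[
|\sfP f_1(\lambda)-f_1(\lambda)|\le\E|\Poi(\lambda)\wedge\tau-\lambda\wedge\tau|\le\sqrt{2\tau}.
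\]
Indeed, the expectation is at most $\sqrt\lambda$. For $\lambda>2\tau$, it is also at most
$\tau\Pb(\Poi(\lambda)<\tau)\le\tau\wedge2$, by Chebyshev's inequality. The function $f_2$ is
$1$-Lipschitz and vanishes on $[0,\tau]$, and $e^{T^2}\tau^{-1/4}\le e$. So
Lemma~\ref{lem:approx} provides $g\in C(1+e^{T^2}/K)\,\mathcal G_K$ with
$|\sfP g-f_2|\lesssim\beta$. Both $\bt$ and $\check\bt$ are $s$-sparse, hence
\[
\ds(\bt,\check\bt)\lesssim\frac{s\sqrt\tau}{n}+\frac vT+\Big(1+\frac{e^{T^2}}K\Big)D_K .
\]
Here $s\sqrt\tau/n=v^{3/2}$ and $e^{T^2}n^{-1/3}\lesssim vn^{-\gamma/4}$. Therefore
\begin{equation}\label{eq:oc2}
\E\,\ds(\bt,\check\bt)\lesssim v/\sqrt{\log(e+v^{-2})}+\eps .
\end{equation}
Finally, $\log(e+v^{-2})+L^{\AC}\ge\log(e+n\wedge\eps^{-2})\ge L^{\OC}$. The smaller of the
bounds \eqref{eq:oc1} and \eqref{eq:oc2} is thus of the required order.
\end{proof}

\subsection{Species and entropy}

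We use \eqref{eq:Psi} for complex $u$. If $\operatorname{Re}u\ge0$, then
$|\Psi_{\bt}(u)|\le1$ and $|u\Psi_{\bt}(u)|\le2k/n$. For $|1-u|\le1$ and $u\ne0$, consider the
estimator of \citet{GT},
\[
\hat\Psi(u)=\frac1{nu}\sum_j\big\{1-(1-u)^{N_j}\big\}.
\]

\begin{lemma}\label{lem:gf}
Let $|1-u|\le1$ and $u\ne0$. In the model $\AC$,
\[
\E|\hat\Psi(u)-\Psi_{\bt}(u)|\lesssim\eps+n^{-1/2},\qquad
\E|u\hat\Psi(u)-u\Psi_{\bt}(u)|\lesssim\Big(\eps+\frac{\sqrt k}n\Big)\wedge\frac kn .
\]
In the models $\HC$ and $\HDC$, the same bounds hold with $(\bt,\eps)$ replaced by
$(\tilde\bt,0)$.
\end{lemma}

\begin{proof}
The function $g(t)=\{1-(1-u)^t\}/u$ satisfies $|\nabla g|\le1$ and
$\sfP g(\lambda)=(1-e^{-u\lambda})/u$. Changing one observation changes $\hat\Psi(u)$ by at
most $2/n$, and $|u|\le2$. It is therefore enough to treat independent observations, each with
law $\bt$ or $\bq$, and the target $\tilde\bt$. The variance of $\hat\Psi(u)$ is
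$\lesssim1/n$ by the Efron--Stein inequality, and its bias is at most $2/\sqrt n$ by
\eqref{eq:W1}. This proves the first bound.

For the second, let $Z_j=(1-u)^{N_j}-e^{-un\tilde\theta_j}$, so that $|Z_j|\le2$. These
variables would be independent and centered if the counts were independent Poisson variables.
By \eqref{eq:BH}, $|\E Z_i\bar Z_j|\le8(\theta_i+\theta_j+q_i+q_j)$ for $i\ne j$. Hence
$\E|\sum_jZ_j|^2\le36k$. The bound by $k/n$ is deterministic.
\end{proof}

The map $u=1/w$ sends the half-plane $\operatorname{Re}w>0$ to itself, and the line
$\operatorname{Re}w=1/2$ into the circle $|1-u|=1$. We extrapolate from that line by a formula
of Carleman's type. For $x\in(0,\frac12)$ and $\alpha\in(0,1]$, let
\[
\mathcal E_{x,\alpha}F=\operatorname{Re}\int_\RR F(\tfrac12+iy)\,\alpha^{2x-1-2iy}\,
\frac{\sin2\pi x}{\cosh2\pi y+\cos2\pi x}\,dy .
\]

\begin{lemma}\label{lem:carl}
Let $F$ be analytic on $\{\operatorname{Re}w>0\}$, continuous and bounded by $A$ on
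$\{\operatorname{Re}w\ge0\}\setminus\{0\}$, and real at $x$. If
$\E|\hat F(w)-F(w)|\le A'\alpha$ whenever $\operatorname{Re}w=\frac12$, then
$\E|\mathcal E_{x,\alpha}\hat F-F(x)|\le(A+A')\alpha^{2x}$.
\end{lemma}

\begin{proof}
Apply the Poisson formula of the strip $0<\operatorname{Re}w<\frac12$, at the point $x$, to the
bounded analytic function $F(w)\alpha^{2(x-w)}$. The left boundary contributes at most
$A\alpha^{2x}$ in modulus. The real part of the contribution of the right boundary is
$\mathcal E_{x,\alpha}F$. The kernel has mass $2x\le1$, so replacing $F$ by $\hat F$ costs at
most $\alpha^{2x-1}A'\alpha$ in expectation.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:species}]
Let $x=1/\rho$ and $\hat F(w)=\hat\Psi(1/w)$. In the model AC, apply Lemmas~\ref{lem:gf}
and~\ref{lem:carl} with $F(w)=\Psi_{\bt}(1/w)$ and $\alpha=\eps$. In the models HC and HDC,
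apply them with $\tilde\bt$ and $\alpha=n^{-1/2}$, and use
$|\Psi_{\tilde\bt}(\rho)-\Psi_{\bt}(\rho)|\le\|\tilde\bt-\bt\|_1\le2\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ent}]
By Fano's inequality, two laws at total-variation distance at most $\eps$ have entropies within
$C\eps\log(k/\eps)$ of each other.

If $n\ge k^2$, use the entropy of the sample mean. The mean $\bar\bt$ of a clean sample
satisfies
\[
H(\bar\bt)-H(\bt)=\sum_j(\bar\theta_j-\theta_j)\log(1/\theta_j)-d_{\rm KL}(\bar\bt,\bt).
\]
The first term has standard deviation $\lesssim\log k/\sqrt n$. The divergence has expectation
at most $k/n\le n^{-1/2}$. Together with the continuity bound, this proves the claim in all
the models.

Let $n<k^2$. We treat AC. For HC and HDC, use the same argument with $(\tilde\bt,0)$ in place
of $(\bt,\eps)$, followed by the continuity bound. We have
\begin{equation}\label{eq:xlogx}
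\lambda\log\frac1\lambda=\int_0^\infty\big\{1-e^{-u\lambda}-\lambda(1-e^{-u})\big\}\frac{du}{u^2},
\end{equation}
since both sides vanish at $0$ and $1$ and have second derivative $-1/\lambda$. Hence
\[
H(\bt)=\log n+\int_0^\infty\Big\{\Psi_{\bt}(u)-\frac{1-e^{-u}}u\Big\}\frac{du}u .
\]
We estimate $\Psi_{\bt}$ separately on three intervals. On $(0,n^{-2})$, we replace it by $1$.
As $|1-\Psi_{\bt}(u)|\le un$, the error is at most $1/n$. On $[n^{-2},2]$, we replace it by
$\hat\Psi$. By Lemma~\ref{lem:gf}, the expected error is $\lesssim(\eps+n^{-1/2})\log k$.

It remains to estimate
\[
\int_2^\infty\Psi_{\bt}(u)\frac{du}u=\int_0^{1/2}F(x)\,dx,\qquad F(w)=\frac{\Psi_{\bt}(1/w)}w .
\]
Let $\hat F(w)=\hat\Psi(1/w)/w$ and $\alpha=e^{-L/2}$. We have
$(n\eps/k+k^{-1/2})\wedge1\lesssim\alpha$. By Lemma~\ref{lem:gf}, Lemma~\ref{lem:carl} applies
with $A,A'\lesssim k/n$. So $\int_0^{1/2}\mathcal E_{x,\alpha}\hat F\,dx$ has expected error
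$\lesssim(k/n)\int_0^{1/2}e^{-Lx}dx\le k/(nL)$.
\end{proof}

\section{Lower bounds on the minimax risks}\label{app:low}

Every model contains the outlier-free laws. So a lower bound proved for $\eps=0$ holds in all
five models and for every $\eps$. We denote by $\be_j$ the vertices of the simplex.

\subsection{Three lemmas}

The first lemma gives the terms that are common to all the models.

\begin{lemma}\label{lem:two}
Let $\eps n\ge1$ and $p=\lfloor\eps n\rfloor/(4n)\in[\eps/8,\eps/4]$. Let
$\bt'=(1-p)\be_1+p\bnu$, where $\bnu\in\Delta^{k-1}$ and $\nu_1=0$. In each of the five models,
the minimax risk over $\{\be_1,\bt'\}$ for a pseudo-metric $d$ is at least $d(\be_1,\bt')/4$.
\end{lemma}

\begin{proof}
In HC, $\bt'$ is itself a contamination of $\be_1$. In HDC, contaminate $\be_1$ by
$o=\lfloor\eps n\rfloor$ draws from $\frac34\be_1+\frac14\bnu$, placed at random positions. The
number of symbols other than $1$ is $\Bin(o,1/4)$. In a clean sample from $\bt'$, it is
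$\Bin(n,p)$. Both laws are within $1/4$ of $\Poi(o/4)$ in total variation, and given this number
the two samples have the same law. Le Cam's two-point bound concludes.
\end{proof}

Let $\Pi_+$ and $\Pi_-$ be two laws on $\RR_+$, with expectations $\E_\pm$. Let
$\poi_t(\lambda)=e^{-\lambda}\lambda^t/t!$ and $p_\pm(t)=\E_\pm\poi_t(\lambda)$. The cost, per
symbol, of making $p_+$ and $p_-$ look alike is measured by
\[
B^{\OC}=\sum_tt\,|p_+(t)-p_-(t)|,\qquad B^{\AC}=W_1(p_+,p_-).
\]

\begin{lemma}\label{lem:red}
Let $\square=\OC$ and $n'=n-\lfloor\eps n\rfloor$, or $\square=\AC$ and $n'=n$. Let $r<k$. For
$\lambda\in\RR_+^r$ with $y=\sum_j\lambda_j/n'\le1/2$, set
$\bt(\lambda)=(\lambda_1/n',\dots,\lambda_r/n',1-y,0,\dots,0)$. Suppose that a functional $F$
satisfies
\[
F(\bt(\lambda))=\frac1{n'}\sum_{j=1}^rf(\lambda_j)+h(y),\qquad f(0)=0,\quad\Lip(h)\le\ell .
\]
Suppose that $\Pi_+$ and $\Pi_-$ have the same mean $\bar\lambda$. Let $\Gamma=|\E_+f-\E_-f|$
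and $\sigma^2=\max_\pm\E_\pm[f(\lambda)^2+\ell^2\lambda^2]$. If
\begin{equation}\label{eq:cond}
r\bar\lambda\le\frac n{200},\qquad rB^\square\le\frac{1\vee\eps n}{100},\qquad
r\Gamma^2\ge2560\,\sigma^2,
\end{equation}
then the minimax risk for $F$ over $\Delta_{r+1}^{k-1}$ in the model $\square$ is at least
$r\Gamma/(24n)$.
\end{lemma}

\begin{proof}
Set $\bt(\lambda)=\be_{r+1}$ when $y>1/2$. For each sign, we construct a random parameter and a
contamination.

\emph{Model} OC. Let $Z=\sum_tp_+(t)\vee p_-(t)\in[1,2]$. Under the sign $\pm$, draw iid pairs
$(\lambda_j,c_j)$, $j\le r$, as follows. With probability $1/Z$, take $\lambda_j\sim\Pi_\pm$ and
$c_j=0$. With probability $(p_\mp(t)-p_\pm(t))_+/Z$, take $(\lambda_j,c_j)=(0,t)$. Then
$\Poi(\lambda_j)+c_j$ has the law $(p_+\vee p_-)/Z$ under both signs, and $\E c_j\le B^{\OC}$.
The $\lfloor\eps n\rfloor$ outliers are put at uniformly random positions. They consist of $c_j$
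copies of each $j\le r$, completed by copies of $r+1$. If $\sum_jc_j>\eps n$, they are all equal
to $r+1$. The $n'$ inliers are iid with law $\bt(\lambda)$. This is a mixture of laws of the
model OC.

\emph{Model} AC. Put $Z=1$ and draw the $\lambda_j$ independently from $\Pi_\pm$. Under the sign
$-$, the adversary does nothing. Under the sign $+$, it passes each of the first $r$ counts
independently through the kernel of an optimal coupling from $p_+$ to $p_-$. It then edits the
sample, at randomly chosen positions, to produce the new counts, the symbol $r+1$ taking up the
difference. The number of edits is at most the total displacement of the $r$ counts. The
adversary does nothing if this displacement exceeds $\eps n$, or if the new counts add up to
more than $n$.

\emph{The two samples are close.} In both models, suppose first that the clean counts were
independent $\Poi(\lambda_j)$ variables and that the exceptions were ignored. Then
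$(N_1,\dots,N_r)$ would have the same law under both signs. By \eqref{eq:BH}, the clean counts
can be coupled with such Poisson variables outside an event of probability at most
$2\E y\le1/75$, which includes the case $y>1/2$. Since
$\lfloor\eps n\rfloor+1\ge1\vee\eps n$, Markov's inequality bounds the probability of exceeding
the budget by $1/100$. It bounds the probability that the new counts exceed $n$ by $1/200$. The
samples are exchangeable and use only the symbols $1,\dots,r+1$, so $(N_1,\dots,N_r)$ is
sufficient. The laws of the two samples are therefore within $0.06$ in total variation.

\emph{The two values of $F$ are far apart.} Extend $h$ to an $\ell$-Lipschitz function on
$\RR_+$. Under the sign $\pm$, the variable $\sum_jf(\lambda_j)+n'h(y)$ has mean squared
distance at most $2r\sigma^2$ from $z_\pm=r\E_\pm f/Z+n'h(\E y)$. The value $\E y$ does not
depend on the sign, so $|z_+-z_-|\ge r\Gamma/2$. By Chebyshev's inequality,
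$|n'F(\bt(\lambda))-z_\pm|\le r\Gamma/8$ with probability at least $1-0.05-1/75>0.9$.

Given an estimator $\hat F$, guess the sign by comparing $n'\hat F$ with $(z_++z_-)/2$. The two
error probabilities add up to at least $0.94$. Hence, under one of the signs,
$|\hat F-F|\ge r\Gamma/(8n')$ with probability at least $(0.94-0.2)/2>1/3$.
\end{proof}

One family of priors will serve for all three theorems. Let $a\ge0$, $b>0$ and $T\ge1$. Let
$\Pi_\pm$ be the law of $(a+\xi)^2$, where $\xi$ has density
\begin{equation}\label{eq:prior}
\kappa_b(x)\big\{1\pm\cos((T+b)x)\big\}.
\end{equation}
The Fourier transform of $\kappa_b(x)\cos((T+b)x)$ vanishes on $(-T,T)$. So both functions in
\eqref{eq:prior} are probability densities, with the same moments as $\kappa_b$. In particular,
$\Pi_+$ and $\Pi_-$ have the same mean $\bar\lambda=a^2+C_\kappa b^{-2}$, where
$C_\kappa=\int x^2\kappa(x)dx$.

\begin{lemma}\label{lem:prior}
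For these priors, $B^{\OC}\lesssim e^{-T^2/8}(a^2+b^{-2}+T^2)$. If $b=T$, then
$B^{\AC}\lesssim e^{-T^2/8}(a+T^2)$. If $a=0$, then for all $u>0$,
\begin{equation}\label{eq:gap}
\E_+e^{-u\lambda}-\E_-e^{-u\lambda}\gtrsim\frac b{\sqrt u}\exp\Big(-\frac{(T+2b)^2}{4u}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
p_+(t)-p_-(t)=2\operatorname{Re}\int_\RR\kappa_b(x)e^{i(T+b)x}\poi_t\big((a+x)^2\big)\,dx .
\]
The integrand is entire and decays in horizontal strips, so we may move the contour to $\RR+iy$.
For real $z$ and $y$, we have $|\poi_t((z+iy)^2)|=e^{2y^2}\poi_t(z^2+y^2)$. By \eqref{eq:PW},
the exponential factors combine to $e^{by-(T+b)y+2y^2}$. The choice $y=T/4$ gives
\[
|p_+(t)-p_-(t)|\lesssim e^{-T^2/8}\int_\RR\frac{b}{(1+b|x|)^6}
\poi_t\Big((a+x)^2+\frac{T^2}{16}\Big)\,dx .
\]
Multiplying by $t$ and summing over $t$ bounds $B^{\OC}$. For $B^{\AC}$, use
$W_1(p_+,p_-)\le\sum_t|t-a^2|\,|p_+(t)-p_-(t)|$ and $\E|\Poi(\mu)-a^2|\le\sqrt\mu+|\mu-a^2|$.

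If $\omega$ is centered Gaussian with variance $2u$, then $e^{-ux^2}=\E e^{i\omega x}$. So for
$a=0$, the left-hand side of \eqref{eq:gap} equals $2\,\E\,\hat\kappa((\omega-T-b)/b)$. It
remains to recall that $\hat\kappa\ge0$ and to bound the density of $\omega$ from below on
$[T,T+2b]$.
\end{proof}

\subsection{Proofs of the lower bounds}

In each proof, $C_1$ is a sufficiently large universal constant, fixed before $n_0$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
If $\eps n\ge1$, Lemma~\ref{lem:two} with $\bnu=\be_2$ gives the term $\eps$. Otherwise this
term is dominated by the other one. It remains to prove the lower bound
$1\wedge(s/(nL))^{1/2}$, with $L=L^\square$, for $\square\in\{\OC,\AC\}$. The case $\eps=0$
then covers HC and HDC. Take
\[
b=T=(C_1L)^{1/2},\qquad r=\lfloor(s-1)\wedge nL\rfloor,\qquad a^2=\frac n{400r}.
\]
Then $a^2T^2\ge C_1/400$ is large. So $\bar\lambda\le2a^2$, which is the first condition in
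\eqref{eq:cond}. Since $r\le s\wedge nT^2$, Lemma~\ref{lem:prior} gives
\[
rB^{\OC}\le CnT^4e^{-T^2/8}\le\frac{ne^{-L}}{100},\qquad
rB^{\AC}\le C(n\wedge\sqrt{sn})\,T^4e^{-T^2/8}\le\frac{(n\wedge\sqrt{sn})\,e^{-L}}{100}.
\]
If $L=L^{\OC}$, then $ne^{-L}\le1\vee\eps n$. If $L=L^{\AC}$, then either $e^{-L}\le1/n$ or
$e^{-L}\le e^{-L/2}\le\eps\sqrt{n/s}$. The second condition in \eqref{eq:cond} follows in both
models.

Let $\zeta(x)=(\frac12-|x|)_+$ and
\[
f(\lambda)=\frac aT\,\zeta\big(T(\sqrt\lambda-a)\big),\qquad
F(\bt)=\frac1{n'}\sum_{j=1}^kf(n'\theta_j).
\]
The function $f$ vanishes unless $a/2\le\sqrt\lambda\le3a/2$. Hence it is $1$-Lipschitz, and it
vanishes at $0$ and on $[n'/2,\infty)$. So $F$ has the form required by Lemma~\ref{lem:red},
with $h=0$ and $\ell=0$, and $|F(\bt)-F(\bt')|\le2\ds(\bt,\bt')$. Moreover,
\[
\E_+f-\E_-f=\frac{2a}T\int\{\zeta(x)+\zeta(x+2aT)\}\,\kappa(x)\cos(2x)\,dx .
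\]
The term $\zeta(x)$ contributes a positive universal constant to the integral. The contribution
of the other term tends to zero as $aT\to\infty$. Thus $\Gamma\gtrsim a/T\ge\sigma$. The third
condition in \eqref{eq:cond} holds for $n\ge n_0$, because $r\ge n^{1/3}-2$.
Lemma~\ref{lem:red} gives
\[
\Rk_\downarrow^\square\gtrsim\frac{ra}{nT}\asymp\Big(\frac r{nL}\Big)^{1/2}
\asymp1\wedge\Big(\frac s{nL}\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:species}]
Let $m=\rho n$. In Lemma~\ref{lem:two}, take $\bnu$ uniform on $\{2,\dots,k\}$. Then
$\Psi_{\bt'}(\rho)\ge p/2$ and $\Psi_{\be_1}(\rho)\le1/m$. This gives the lower bound $\eps$ in
all the models.

For OC, let $\rho'=m/n'\in[\rho,4\rho/3]$. The functional $\Psi_{\bt}(\rho)$ has the form
required by Lemma~\ref{lem:red}, with $f(\lambda)=(1-e^{-\rho'\lambda})/\rho'$,
$h(y)=(1-e^{-m(1-y)})/m$ and $\ell=1$. Take
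\[
a=0,\qquad T^2=\rho\vee8\log\frac{C_1\rho^2}\eps,\qquad b=\frac\rho T,\qquad
r=\Big\lfloor\frac{nb^2}{200(1+C_\kappa)}\Big\rfloor .
\]
Then
\[
1\le\frac\rho{b^2}=\frac{T^2}\rho\lesssim1+\frac{\log(1/\eps)}\rho\lesssim\log n .
\]
In particular $r\asymp nb^2$, $r<k$ and $r\bar\lambda\le n/200$. By Lemma~\ref{lem:prior},
$rB^{\OC}\le Cn\rho^2e^{-T^2/8}\le\eps n/100$. Next,
\[
\frac{(T+2b)^2}{4\rho'}\le\frac{T^2}{4\rho}+2,\qquad
e^{-T^2/(4\rho)}=e^{-1/4}\wedge\Big(\frac\eps{C_1\rho^2}\Big)^{2/\rho}\gtrsim\eps^{2/\rho}.
\]
So \eqref{eq:gap} gives $\Gamma\gtrsim b\rho^{-3/2}\eps^{2/\rho}$. Since
$f(\lambda)\le\lambda$, we have $\sigma^2\lesssim b^{-4}$. Using $\rho\ge3$ and
$\eps\ge n^{-1/2}$, we get
\[
\frac{r\Gamma^2}{\sigma^2}\gtrsim n\rho\,\Big(\frac{b^2}\rho\Big)^4\eps^{4/\rho}
\gtrsim\frac{n^{1/3}}{(\log n)^4}.
\]
Thus \eqref{eq:cond} holds for $n\ge n_0$, and
$\Rk_\rho^{\OC}\gtrsim r\Gamma/n\gtrsim(b^2/\rho)^{3/2}\eps^{2/\rho}$, as claimed.
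\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ent}]
Let $\bnu$ be uniform on $\{2,\dots,k\}$ and $\bt_p=(1-p)\be_1+p\bnu$. The derivative of
$p\mapsto H(\bt_p)$ is at least $\log k$ on $(0,1/3]$. Le Cam's bound for $p=1/4$ and
$p=1/4+n^{-1/2}/12$, without outliers, gives the term $\log k/\sqrt n$. Since
$H(\bt_p)\ge p\log((k-1)/p)$, Lemma~\ref{lem:two} gives the term $\eps\log(k/\eps)$ when
$\eps n\ge1$. When $\eps n<1$, that term is $\lesssim\log k/\sqrt n$.

It remains to obtain the term $k/(nL)$ in the model OC. The case $\eps=0$ then covers HC and
HDC. We may assume that $k>\sqrt n$, since otherwise this term is dominated by
$\log k/\sqrt n$. The condition $k\le nL$ implies $L\lesssim\log n$. Apply Lemma~\ref{lem:red}
with $f(\lambda)=\lambda\log(n'/\lambda)$, $h(y)=-(1-y)\log(1-y)$, $\ell=1$ and
\[
a=0,\qquad b=T=(C_1L)^{1/2},\qquad r=k-1 .
\]
We have $r\bar\lambda\le C_\kappa k/(C_1L)\le n/200$ and
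\[
rB^{\OC}\le CkT^2e^{-T^2/8}\le\frac{ke^{-L}}{100}\le\frac{1\vee\eps n}{100}.
\]
The two priors have the same mean. So \eqref{eq:xlogx} and \eqref{eq:gap} give
\[
\Gamma=\int_0^\infty\big(\E_+e^{-u\lambda}-\E_-e^{-u\lambda}\big)\frac{du}{u^2}
\gtrsim\int_{T^2}^{2T^2}\frac{du}{u^2}\asymp T^{-2}.
\]
Fubini's theorem applies because, for each $\lambda$, the integrand in \eqref{eq:xlogx} has
constant sign. Finally, $\sigma\lesssim T^{-2}\log n$ and $r\ge\sqrt n-1$. Hence
\eqref{eq:cond} holds for $n\ge n_0$, and the risk is $\gtrsim r\Gamma/n\gtrsim k/(nL)$.
\end{proof}

\section{Proofs of the bounds in deviation}\label{app:conf}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
On the event of Proposition~\ref{prop:fluct}, both $\bt$ and $\hat\bt_\Theta$ belong to
$\hat{\mathcal C}$. Any two points of $\hat{\mathcal C}$ are at $D$-distance at most
$2\eps+2\eta$. This proves (a). Under the assumptions of (d), we have $\eta\lesssim n^{-1/3}$.
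On the same event, Proposition~\ref{prop:inv} and \eqref{eq:opt} then give
$\ds(\bt,\bt')\lesssim\varphi^{\AC}$ for all $\bt'\in\hat{\mathcal C}$, which proves (d). The
first claim of (c) follows from Proposition~\ref{prop:fluct} with $\eps=0$ and the triangle
inequality.

The remaining claims rest on one coupling. Let $Y$ and $Y'$ be independent clean samples from
$\bt$ and $\bt'$. Denote their count vectors by $N,N'$ and their laws of repetitions by
$\hat\pi,\hat\pi'$. As in \eqref{eq:dual},
\[
\tfrac12\|N^\downarrow-N'^\downarrow\|_1=n\,\dTV(\hat\pi,\hat\pi').
\]
Let $\mathfrak S$ be the product of the group of relabelings of the $k$ symbols and the group of
permutations of the $n$ positions. By the last display, there is $\sigma_0\in\mathfrak S$,
depending on $(Y,Y')$, such that $Y$ and $\sigma_0Y'$ differ in $n\,\dTV(\hat\pi,\hat\pi')$
positions. Let $\sigma$ be uniform on $\mathfrak S$ and independent of $(Y,Y')$. Put
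$U=\sigma Y$ and $U'=\sigma\sigma_0Y'$.

The element $\sigma\sigma_0$ is also uniform and independent of $(Y,Y')$. So $U$ is a clean
sample from a uniformly relabeled copy of $\bt$, and $U'$ is a clean sample from a uniformly
relabeled copy of $\bt'$. By Proposition~\ref{prop:fluct}, on an event $\Omega$ of probability
at least $1-2\delta$, they differ in at most $n\{D(\bt,\bt')+2\eta\}-2$ positions. An adversary
holding one of the two samples can simulate the rest of the construction from its conditional
law.

(b) Choose $\bt,\bt'\in\Theta$ with $D(\bt,\bt')\le2\eps-2\eta$ and $d(\bt,\bt')>2z$. If there
is no such pair, then $z<0$ and there is nothing to prove. On $\Omega$, the samples $U$ and $U'$
differ in at most $2\lfloor\eps n\rfloor$ positions. So some sample $W$ is within
$\lfloor\eps n\rfloor$ changes of each of them. Let both adversaries output $W$ on $\Omega$, and
leave the data unchanged otherwise. On $\Omega$, one of $d(\bar\bt(W),\bt)$ and
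$d(\bar\bt(W),\bt')$ exceeds $z$. As $d$ is label-invariant, the two error probabilities,
averaged over the relabelings, add up to at least $1-2\delta$. Hence one of them is at least
$\frac12-\delta$ for some relabeling.

(c) Let $\mathcal C$ be a label-invariant region with coverage $1-\delta$, and let
$D(\bt,\bt')\le\eps-2\eta$. On $\Omega$, an adversary holding $U'$ can output $U$. The coverage
under the relabeled copies of $\bt'$ then gives $\Pb(\bt'\in\mathcal C(U))\ge1-3\delta$. By
label invariance, $\mathcal C(U)$ has the same law as $\mathcal C(Y)$.
\end{proof}

\end{document}
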